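# Almost Sure Hölder Differentiability on Smooth Control Spaces for Symmetric $H_0^1$-Elliptic Variational Inequalities of the Second Kind in Dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $H_0^1$-elliptic variational inequalities of the second kind in dimension $d\geq3$. The differential operator is symmetric with Lipschitz leading coefficients. The nonlinearity is an arbitrary finite, non-negative convex function that vanishes at the origin. We prove that an arbitrarily small Gaussian perturbation of the load, with polynomially decaying coefficients, almost surely makes the control-to-state map of class $C^{1,\gamma}_{\rm loc}$, with values in $L^2(\Omega)$, on the whole control space. This space may be any finite-dimensional space of bounded functions, or $H^k(\Omega)$ for large $k$. No assumption is made on the level sets of the solution, and $\gamma$ and $k$ do not depend on the nonlinearity. The derivative solves a linear equation with a measure as potential, and it is the limit, at an algebraic rate, of the derivatives of the Moreau–Yosida regularizations. Counterexamples show that differentiability can fail for $d=1$ and continuous differentiability for $d=2$.

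**Key words.** Variational Inequalities of the Second Kind, Sensitivity Analysis, Regularization by Noise, Capacitary Measures, Optimal Control

**AMS subject classifications.** 35B30, 35J87, 35R60, 49J40, 49K40

## 1. Introduction

We study the solution map $S:(c,f)\mapsto w$ of the variational inequality (VI)

$$w\in H_0^1(\Omega),\quad a(w,v-w)+\int_\Omega c\,j(x,v)\,dm-\int_\Omega c\,j(x,w)\,dm\ge\langle f,v-w\rangle\quad\forall v\in H_0^1(\Omega).\tag{P}$$

Here $\Omega\subset\mathbb R^d$ with $d\geq 3$, the form $a$ is symmetric and coercive, $c\geq0$, and $j(x,\cdot)\ge0$ is convex with $j(x,0)=0$. The measure $m$ may be a volume or a surface measure. Assumption 2.1 contains the details.

Fix a load $f_0\in L^p(\Omega)$, $p>d/2$, and a control space $U$ that is either a finite-dimensional space of bounded functions or $H^k(\Omega)$ with $k$ large. Let $f=f_0+\xi$, where $\xi$ is the Gaussian series (2.2), whose amplitude is arbitrary. Our main result, Theorem 4.4, states that almost surely

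$$\|S(c,f+u+g)-S(c,f+u)-R(c,u)g\|_{L^2}\le C\|g\|_{L^2}^{1+\gamma}\tag{1.1}$$

holds with a linear operator $R(c,u)$, **simultaneously for all** $u\in U$ and all $0\le c\in U$. The constant is uniform for $c,u$ in bounded subsets of $U$ and $g$ in bounded subsets of $L^p(\Omega)$. Thus, after a single perturbation of the load, no control in $U$ reaches a point of non-differentiability. The function $j$ may have a dense set of kinks or a singular continuous second derivative.

Our starting point is the work of Christof and Meyer [7]. They prove directional differentiability for a function $j$ that is $C^2$ on either side of one kink, under geometric assumptions on the unknown boundary $\partial\{w\ne0\}$. They also identify the pullback of $j''$ by $w$ as the object that governs the derivative, and they note that no general strategy is available for arbitrary convex $j$. Other results under structural assumptions are in [6, 12, 15]. The abstract criterion in [9] reduces directional differentiability to second-order epi-differentiability, which must then be verified. The classical polyhedricity argument of [17] does not apply in general, see [8].

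Lipschitz maps between separable Hilbert spaces are Gâteaux differentiable outside a Gaussian null set [17, 18]. This gives almost sure differentiability at $f+u$ for each fixed $u$, with an exceptional event that depends on $u$. It says nothing about an optimal control, which depends on $\xi$. For VIs in finite dimensions the quantifiers cannot be exchanged: a translation moves the kinks of the soft-thresholding map but does not remove them. To our knowledge, (1.1) is the first result that exchanges them for VIs of the second kind with a general convex nonlinearity.

The proof does not analyze any free boundary. It uses that the pullback of $j''$ acts as a potential, so that its part in a ball of radius $r$ changes the derivative by at most $Cr^{d-2}$. We show that these parts can be varied one at a time along divergence-free vector fields in the space of loads. Gaussian integration by parts then yields a concentration estimate for second differences of $S$. The passage from such an estimate to a statement about all shifts follows the pattern of regularization by noise for ordinary differential equations [4, 11, 14]. The moment recursion is in the spirit of Stein's method [5].

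Section 2 fixes the setting. Section 3 explains the strategy and constructs the vector fields. Section 4 contains the main theorem and its consequences for optimal control. Section 5 gives the counterexamples, and Section 6 compares our results with earlier ones.

## 2. Preliminaries and Notation

We equip $H_0^1(\Omega)$ with the norm $\|v\|_{H^1}:=\|\nabla v\|_{L^2}$ and $H^{-1}(\Omega)$ with the dual norm. Elements of $H_0^1(\Omega)$ are identified with their quasi-continuous representatives. Primes on integrands denote derivatives in the second variable, and the argument $x$ is often suppressed. For a random variable $X$ we write $\|X\|_{(q)}:=(\mathbb E|X|^q)^{1/q}$. The letter $C$ denotes a constant that may change from line to line.

**Assumption 2.1 (Standing Assumptions).**

a) *$\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. Except in Section 5, $d\ge3$.*

b) *$a(v_1,v_2)=\langle Av_1,v_2\rangle$ with $Av=-\operatorname{div}(\alpha\nabla v)+\beta v$. The matrix $\alpha$ is symmetric, uniformly positive definite and Lipschitz continuous, and $0\le\beta\in L^\infty(\Omega)$.*

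c) *$m$ is a finite Borel measure on $\Omega$ that vanishes on sets of capacity zero. It satisfies $\|v\|_{L^2(m)}\le C\|v\|_{H^1}$ on $H_0^1(\Omega)$ and $A^{-1}m\in L^\infty(\Omega)$.*

d) *$j:\Omega\times\mathbb R\to[0,\infty)$ is Borel measurable and convex in the second variable, $j(x,0)=0$, and $\sup_xj(x,y)<\infty$ for every $y$.*

**Remark 2.2.** By the Sobolev and trace inequalities and Stampacchia's $L^\infty$-estimate [16], condition c) holds for $m=c_0\,dx$ with $0\le c_0\in L^p(\Omega)$, $p>d/2$. It also holds for the surface measure of a compact Lipschitz hypersurface in $\Omega$. In particular, every function $j$ in [7, Assumption 2.1] is admissible, together with any non-negative coefficient in $L^p(\Omega)$.

Let $\mathcal L_L$ be the class of Borel integrands that are convex and $L$-Lipschitz in the second variable and vanish at $y=0$. They may change sign. For $j\in\mathcal L_L$ or $j$ as in d), let $S_j$ be the solution map of (P) with $c\equiv1$. It is well defined because (P) characterizes the minimizer of a strongly convex, proper, lower semicontinuous functional. Thus $S(c,f)=S_{cj}(f)$ for bounded Borel functions $c\ge0$.

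**Lemma 2.3.**

a) *$\|S_j(f_1)-S_j(f_2)\|_{H^1}\le C\|f_1-f_2\|_{H^{-1}}$, with $C$ independent of $j$.*

b) *If $f_1,f_2\in L^p(\Omega)$, $p>d/2$, then $S_j(f_1)-S_j(f_2)\le A^{-1}(f_1-f_2)^+$. In particular, $|S_j(f_1)|\le A^{-1}|f_1|\le C\|f_1\|_{L^p}$ if $j\ge0$.*

c) *For $j,j_1,j_2\in\mathcal L_L$, bounded Borel functions $c_1,c_2\ge0$, and $f\in H^{-1}(\Omega)$,*

$$\|S_{c_1j}(f)-S_{c_2j}(f)\|_{H^1}\le CL\sup|c_1-c_2|,\qquad \|S_{j_1}(f)-S_{j_2}(f)\|_{H^1}^2\le C\sup|j_1-j_2|.$$

*Proof.* For a) and c), test each VI with the solution of the other and add.

For b), set $w_i=S_j(f_i)$, $\zeta=A^{-1}(f_1-f_2)^+\geq0$ and $v=(w_1-w_2-\zeta)^+$. Convexity gives $j(w_1-v)+j(w_2+v)\le j(w_1)+j(w_2)$. Testing with $w_1-v$ and $w_2+v$ therefore yields $a(w_1-w_2-\zeta,v)\le0$, so $v=0$. Finally, $S_j(0)=0$ if $j\ge0$. ∎

A *capacitary measure* is a non-negative, possibly infinite Borel measure $\mu$ that vanishes on sets of capacity zero. For $g\in H^{-1}(\Omega)$, let $R_\mu g$ be the unique solution of

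$$z\in H_0^1(\Omega)\cap L^2(\mu),\qquad a(z,v)+\int_\Omega zv\,d\mu=\langle g,v\rangle\quad\forall v\in H_0^1(\Omega)\cap L^2(\mu).\tag{2.1}$$

The operator $R_\mu$ is symmetric. We set $\mathcal P:=\{\psi m:0\le\psi\in L^\infty(m)\}$.

**Lemma 2.4.** *There is a constant $C=C(\Omega,A)$ such that the following holds for all $\mu\in\mathcal P$, $h\in H^{-1}(\Omega)$, $g\in L^\infty(\Omega)$, and all balls $B\subset\mathbb R^d$ of radius $r\le1$:*

$$\|R_\mu h\|_{H^1}+\|R_\mu h\|_{L^2(\mu)}\le C\|h\|_{H^{-1}},$$

$$\|R_\mu g\|_{L^\infty}+\int_\Omega|R_\mu g|\,d\mu+r^{2-d}\int_{B\cap\Omega}|R_\mu g|\,d\mu\le C\|g\|_{L^\infty}.$$

*Proof.* The first bound is the energy estimate. Let $z=R_\mu1$. The weak maximum principle gives $|R_\mu g|\le\|g\|_{L^\infty}z$ and $0\le z\le A^{-1}1\le C$.

For $0\le\eta\in C_c^\infty(\mathbb R^d)$, test the equation for $z$ with $\eta\min(z/\varepsilon,1)$. Discard the non-negative terms containing $\beta$ and $\alpha\nabla z\cdot\nabla z$, and let $\varepsilon\to0$. This gives

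$$\int_\Omega\eta z\,d\mu\le\int_\Omega\big(\eta-\alpha\nabla z\cdot\nabla\eta\big)\,dx=\int_\Omega\big(\eta+z\operatorname{div}(\alpha\nabla\eta)\big)\,dx.$$

Now take first $\eta=1$ on $\Omega$. Then take a cutoff that equals one on $B$, is supported in the doubled ball, and satisfies $|\operatorname{div}(\alpha\nabla\eta)|\le Cr^{-2}$. ∎

We use the following known compactness theorem. The term $\beta v$ is a compact perturbation and does not affect it.

**Theorem 2.5** (see [10]). *Every sequence of capacitary measures has a subsequence $(\mu_n)$ for which there is a capacitary measure $\mu$ with $R_{\mu_n}g\rightharpoonup R_\mu g$ in $H_0^1(\Omega)$ for all $g\in H^{-1}(\Omega)$.*

Let $(e_i)$ be an $L^2$-orthonormal basis of Dirichlet eigenfunctions of $-\Delta$, ordered by increasing eigenvalues.

**Assumption 2.6 (Random Perturbation).** *The numbers $\sigma>0$ and $b\ge2$ are fixed, the $\xi_i$ are independent standard Gaussian variables, and*

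$$\xi:=\sigma\sum_{i=1}^\infty i^{-b}\xi_ie_i.\tag{2.2}$$

Weyl's law and the heat kernel bound give $\|e_i\|_{L^\infty}\le Ci^{1/2}$. Hence (2.2) converges in $L^\infty(\Omega)$ almost surely. The orthogonal projection $\Pi_n$ onto the span of $e_1,\dots,e_n$ is a contraction in $H^{-1}$, $L^2$ and $H_0^1$, and

$$\|h-\Pi_nh\|_{H^{-1}}\le Cn^{-1/d}\|h\|_{L^2},\qquad\|v-\Pi_nv\|_{L^2}\le Cn^{-1/d}\|v\|_{H^1}.\tag{2.3}$$

Throughout, we set

$$N:=d(d+4)\big(b+\tfrac12\big)+5,\qquad\theta:=\frac1{2N}.\tag{2.4}$$

These exponents have not been optimized.

## 3. Strategy for the Sensitivity Analysis

The argument has four steps.

1. We replace a Lipschitz integrand $j$ by a smooth one whose third derivative is controlled by its second (Lemma 3.1).
2. Up to a small error, we write the second derivative of the smoothed solution map as a sum of derivatives of small functions along divergence-free vector fields (Lemma 3.2).
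3. Gaussian integration by parts shows that second differences of $S_j$ with step $t$ are of order $t^{1+\theta}$, with Gaussian tails (Proposition 4.1).
4. These tails allow a supremum over all controls, and summation over dyadic $t$ gives differentiability (Proposition 4.2). A truncation then removes the Lipschitz assumption on $j$.

Let $\varphi(s)=1/(4\cosh^2(s/2))$ be the logistic density and $\varphi_\tau=\tau^{-1}\varphi(\cdot/\tau)$. For $j\in\mathcal L_L$ and $0<\tau\le1/2$, define

$$j_\tau(x,y):=\int_{\mathbb R}\big(j(x,y-s)-j(x,-s)\big)\varphi_\tau(s)\,ds,\qquad j_0:=j.$$

Then $j_\tau\in\mathcal L_L$, and for $\tau>0$ all its $y$-derivatives of order at least one are bounded. Since $|\varphi'|\le\varphi$ and $j''(x,\cdot)$ is a non-negative measure,

$$|j_\tau'''|\le\tau^{-1}j_\tau''.\tag{3.1}$$

This is the self-concordance property of the logistic function used in [2].

**Lemma 3.1.** *Let $j\in\mathcal L_L$, $0<\tau\le1/2$, and $f\in H^{-1}(\Omega)$.*

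a) *$\|S_{j_\tau}(f)-S_j(f)\|_{L^\infty}\le\tau\log(1/\tau)+2L\tau\|A^{-1}m\|_{L^\infty}$.*

b) *The map $h\mapsto S_{j_\tau}(f+h)-S_{j_\tau}(f)$ is smooth from $L^\infty(\Omega)$ to $H_0^1(\Omega)\cap L^\infty(\Omega)$. Its derivative at $h$ is $R_\mu$ with $\mu=j_\tau''(S_{j_\tau}(f+h))\,m\in\mathcal P$.*

*Proof.* Write $w=S_j(f)$ and $w_\tau=S_{j_\tau}(f)$.

Ad a): Let $\ell=\tau\log(1/\tau)$, and let $j_+'$ be the right derivative. Since $\int_\ell^\infty\varphi_\tau\,ds\le\tau$, we have

$$j_\tau'(y')\ge j_+'(y)-2L\tau\qquad\text{whenever }y'\ge y+\ell.$$

Set $\zeta=2L\tau A^{-1}m\ge0$ and $v=(w_\tau-w-\zeta-\ell)^+$. Test the VI for $w$ with $w+sv$, let $s\searrow0$, and subtract the equation for $w_\tau$. We obtain

$$a(w_\tau-w,v)\le\int_\Omega\big(j_+'(w)-j_\tau'(w_\tau)\big)v\,dm\le2L\tau\int_\Omega v\,dm=a(\zeta,v).$$

As $\beta\ge0$, this implies $a(v,v)\le0$, so $v=0$. The lower bound follows in the same way with the left derivative.

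Ad b): Let $W=H_0^1(\Omega)\cap L^\infty(\Omega)$, which embeds into $L^\infty(m)$. By the maximum principle and Assumption 2.1 c), the map $\psi\mapsto R_\mu(\psi m)$ is bounded from $L^\infty(m)$ to $W$ for every $\mu\in\mathcal P$, including $\mu=0$. Hence

$$(v,h)\mapsto v+A^{-1}\big[\big(j_\tau'(w_\tau+v)-j_\tau'(w_\tau)\big)m-h\big]$$

is smooth from $W\times L^\infty(\Omega)$ to $W$. Its derivative in $v$ is $I+A^{-1}\mu$ with $\mu=j_\tau''(w_\tau+v)m$, and this operator has the bounded inverse $I-R_\mu\mu$. The implicit function theorem and the uniqueness of solutions give the claim. ∎

The next lemma is the central step. It is deterministic.

**Lemma 3.2.** *Let $j\in\mathcal L_L$, $\tau,r\in(0,1/2]$, $n\in\mathbb N$, $f_*\in H^{-1}(\Omega)$, and $\|g\|_{L^\infty},\|g'\|_{L^\infty}\le\rho$. For $\omega\in\mathbb R^n$, put*

$$f(\omega):=f_*+\sum_{i=1}^n\omega_ie_i,\qquad T(\omega):=\frac{d^2}{ds^2}\Big|_{s=0}\big\langle g',S_{j_\tau}(f(\omega)+sg)\big\rangle.$$

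*Then there are at most $Cr^{-d}$ pairs of $C^1$-functions $\Phi_l:\mathbb R^n\to\mathbb R$ and $X_l:\mathbb R^n\to\mathbb R^n$, bounded together with their first derivatives, such that on $\mathbb R^n$:*

a) *$\operatorname{div}X_l=0$, $\;|X_l|\le Cr^{-2}$, and $|\Phi_l|\le Cr^{d-2}$;*

b) *$\big|T-\sum_lX_l\cdot\nabla\Phi_l\big|\le C\tau^{-1}r^{-d-2}n^{-1/d}$;*

c) *$\sum_l\big|\sum_iX_{l,i}\langle e_i,R_{\bar\mu}g'\rangle\big|\le C(1+r^{-d-2}n^{-1/d})$ for every $\bar\mu\in\mathcal P$.*

*The constant $C$ depends only on $\Omega$, $A$, and $\rho$.*

*Proof.* Choose at most $Cr^{-d}$ balls $B_l$ of radius $r$ and functions $0\le\chi_l\in C_c^\infty(B_l)$ with $\sum_l\chi_l=1$ on $\Omega$ and $|\nabla^k\chi_l|\le Cr^{-k}$ for $k\le2$. Suppressing $\omega$, write

$$w=S_{j_\tau}(f(\omega)),\qquad\mu=j_\tau''(w)m,\qquad\mu_l=\mathbb 1_{\Omega\setminus B_l}\,\mu,$$

$$z=R_\mu g,\qquad z'=R_\mu g',\qquad z_l=R_{\mu_l}g,\qquad z_l'=R_{\mu_l}g'.$$

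*Step 1: the functions $\Phi_l$.* Define

$$\Phi_l:=\langle g',(R_\mu-R_{\mu_l})g\rangle=-\int_{B_l\cap\Omega}zz_l'\,d\mu.$$

The second equality is the resolvent identity. Lemma 2.4 gives $|\Phi_l|\le Cr^{d-2}$. For $h\in H^{-1}(\Omega)$, set

$$D[h]:=-\int_\Omega j_\tau'''(w)\,(R_\mu h)\,zz'\,dm,\qquad D_l[h]:=-\int_{\Omega\setminus B_l}j_\tau'''(w)\,(R_\mu h)\,z_lz_l'\,dm.$$

Differentiating the inverse operators with the help of Lemma 3.1 b), we find

$$T=D[g],\qquad\partial_i\Phi_l=(D-D_l)[e_i].\tag{3.2}$$

By (3.1),

$$|D_l[h]|\le\tau^{-1}\|z_l'\|_{L^\infty}\|R_\mu h\|_{L^2(\mu)}\|z_l\|_{L^2(\mu_l)},$$

and similarly for $D$. Lemma 2.4 therefore yields

$$|D[h]|+|D_l[h]|\le C\tau^{-1}\|h\|_{H^{-1}}.\tag{3.3}$$

*Step 2: loads that move the solution in one ball only.* Consider the commutator

$$K_lv:=A(\chi_lv)-\chi_lAv=-2\alpha\nabla\chi_l\cdot\nabla v-v\operatorname{div}(\alpha\nabla\chi_l).$$

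Since $\langle K_lv,v'\rangle=a(\chi_lv,v')-a(v,\chi_lv')$ and $a$ is symmetric, $K_l$ is skew-symmetric on $H_0^1(\Omega)$. The explicit formula and duality give

$$\|K_lv\|_{L^2}\le Cr^{-2}\|v\|_{H^1},\qquad\|K_lv\|_{H^{-1}}\le Cr^{-2}\|v\|_{L^2}.\tag{3.4}$$

Put

$$h_l:=\chi_lg+K_lz=(A+\mu)(\chi_lz).$$

Then $R_\mu h_l=\chi_lz$ vanishes outside $B_l$, so $D_l[h_l]=0$. Moreover, $\sum_lh_l=g$. Consequently,

$$T=\sum_l(D-D_l)[h_l].\tag{3.5}$$

*Step 3: the vector fields.* Define

$$\hat h_l:=\Pi_n(\chi_lg+K_l\Pi_nz),\qquad X_{l,i}:=\langle\hat h_l,e_i\rangle.$$

We have $h_l-\hat h_l=(I-\Pi_n)h_l+\Pi_nK_l(I-\Pi_n)z$. Thus (2.3) and (3.4) imply

$$|X_l|=\|\hat h_l\|_{L^2}\le Cr^{-2},\qquad\|h_l-\hat h_l\|_{H^{-1}}\le Cr^{-2}n^{-1/d}.\tag{3.6}$$

By (3.2), $X_l\cdot\nabla\Phi_l=(D-D_l)[\hat h_l]$. Hence b) follows from (3.3), (3.5) and (3.6).

Let $\Psi(\omega):=\langle g,w\rangle$. By the symmetry of $R_\mu$, we have $\langle e_k,z\rangle=\langle g,R_\mu e_k\rangle=\partial_k\Psi$. Therefore

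$$X_{l,i}=\langle\chi_lg,e_i\rangle+\sum_{k=1}^n\langle K_le_k,e_i\rangle\,\partial_k\Psi.$$

The matrix $(\langle K_le_k,e_i\rangle)$ is constant and skew-symmetric, while the Hessian of $\Psi$ is symmetric. Thus $\operatorname{div}X_l=0$, which completes a). The first derivatives of $\Phi_l$ and $X_l$ are bounded by (3.3) and by its analogue with $e_k$ in place of $g'$.

*Step 4: proof of c).* Let $\bar z=R_{\bar\mu}g'$. Testing the equation for $\bar z$ with $\chi_lz$ gives

$$\langle h_l,\bar z\rangle=\int_\Omega\chi_lzg'\,dx+\int_\Omega\chi_lz\bar z\,d\mu-\int_\Omega\chi_lz\bar z\,d\bar\mu.$$

The $\chi_l$ form a partition of unity, so Lemma 2.4 yields

$$\sum_l|\langle h_l,\bar z\rangle|\le\|zg'\|_{L^1}+\|\bar z\|_{L^\infty}\int_\Omega|z|\,d\mu+\|z\|_{L^\infty}\int_\Omega|\bar z|\,d\bar\mu\le C.$$

Replacing $h_l$ by $\hat h_l$ and using (3.6) proves c). ∎

## 4. Sensitivity Analysis for VIs with Randomly Perturbed Loads

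Assumptions 2.1 and 2.6 are in force in this section. We begin with the concentration estimate.

**Proposition 4.1.** *Let $j\in\mathcal L_L$, $f_0\in H^{-1}(\Omega)$, $f=f_0+\xi$, and $\|g\|_{L^\infty},\|g'\|_{L^\infty}\le\rho$. Then*

$$Y_t:=\frac1t\big\langle g',S_j(f+2tg)-2S_j(f+tg)+S_j(f)\big\rangle$$

*satisfies*

$$\|Y_t\|_{(q)}\le C\sqrt q\;t^\theta\qquad\text{for all }0<t\le1,\ q\ge2.$$

*The constant depends only on $\Omega,A,m,L,\rho,\sigma,b$. In particular, it is independent of $f_0$ and of $j\in\mathcal L_L$.*

*Proof.* Lemma 2.3 a) gives $|Y_t|\le C$, so we may assume $t\le2^{-N}$. We may also assume that $q$ is an even integer. Choose

$$r:=t^{1/N},\qquad\tau:=tr,\qquad n:=\lceil r^{-d(d+4)}\rceil.$$

Let $Y$ be defined like $Y_t$, with $j_\tau$ in place of $j$. By Lemma 3.1 a),

$$|Y-Y_t|\le Cr\log(1/\tau)\le C\sqrt r.\tag{4.1}$$

Condition on $(\xi_i)_{i>n}$ and absorb these modes into $f_0$. Then $Y$ is a function of the variables $\omega_i=\sigma i^{-b}\xi_i$, $i\le n$. It is bounded and has a bounded gradient. More precisely, Lemma 3.1 b) and symmetry give measures $\bar\mu_0,\bar\mu_1,\bar\mu_2\in\mathcal P$, depending on $\omega$, with

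$$t\,\partial_iY=\big\langle e_i,(R_{\bar\mu_2}-2R_{\bar\mu_1}+R_{\bar\mu_0})g'\big\rangle.\tag{4.2}$$

Let $T_s$ be the function $T$ of Lemma 3.2 for $f_*=f_0+stg$. Then

$$Y=\int_0^1\!\!\int_0^1t\,T_{s_1+s_2}\,ds_1\,ds_2.\tag{4.3}$$

Fix $s\in[0,2]$ and take the corresponding $\Phi_l$ and $X_l$. Since $n^{-1/d}\le r^{d+4}$, Lemma 3.2 b) gives

$$\Big|tT_s-t\sum_lX_l\cdot\nabla\Phi_l\Big|\le Cr.$$

As $\operatorname{div}X_l=0$, Gaussian integration by parts yields

$$\mathbb E\big[Y^{q-1}X_l\cdot\nabla\Phi_l\big]=-(q-1)\,\mathbb E\big[Y^{q-2}\Phi_l\,X_l\cdot\nabla Y\big]+\mathbb E\Big[Y^{q-1}\Phi_l\sum_{i\le n}\frac{i^b}{\sigma}X_{l,i}\xi_i\Big].$$

For the first term on the right, (4.2) and Lemma 3.2 a), c) imply

$$t\sum_l|\Phi_l|\,|X_l\cdot\nabla Y|\le Cr^{d-2}\le Cr.$$

This is where $d\ge3$ is needed. For the second term, put $G=(n^{-1}\sum_{i\le n}\xi_i^2)^{1/2}$. By Lemma 3.2 a) and (2.4),

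$$t\sum_l|\Phi_l|\,\Big|\sum_{i\le n}\frac{i^b}\sigma X_{l,i}\xi_i\Big|\le Ct\,r^{-4}n^{b+1/2}G\le CrG.$$

Multiply (4.3) by $Y^{q-1}$ and take expectations. The preceding estimates give

$$\mathbb EY^q\le Cqr\,\mathbb EY^{q-2}+Cr\,\mathbb E\big[|Y|^{q-1}(1+G)\big].$$

Minkowski's inequality shows that $\|G\|_{(q)}\le\|\xi_1\|_{(q)}\le\sqrt q$. By Hölder's inequality,

$$\|Y\|_{(q)}^2\le Cqr+Cr\sqrt q\,\|Y\|_{(q)},$$

and so $\|Y\|_{(q)}\le C\sqrt{qr}$. This bound does not depend on the conditioned modes. Together with (4.1) and $\sqrt r=t^\theta$, it proves the claim. ∎

Call a subset of a pseudometric space *small* if, for some $C_0$ and every $\varepsilon\in(0,1]$, it has an $\varepsilon$-net with at most $\exp(C_0\varepsilon^{-\theta/2})$ elements. On $\mathcal L_L$ we use the pseudometric

$$\operatorname{dist}(j_1,j_2):=\sup_{f\in H^{-1}(\Omega)}\|S_{j_1}(f)-S_{j_2}(f)\|_{L^2}.$$

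**Proposition 4.2.** *There is a $\gamma=\gamma(d,b)\in(0,1)$ with the following property. Let $\mathcal J\subset\mathcal L_L$ be small. Let $\mathcal K\subset L^\infty(\Omega)$ be bounded, convex, symmetric, and small in the $L^2$-metric. Let $f_0\in H^{-1}(\Omega)$ and $f=f_0+\xi$.*

*Then there is a random variable $Z\geq1$ with $\|Z\|_{(q)}\le C\sqrt q$ for all $q\geq2$ such that, almost surely, there are operators $R_j(u)\in\mathcal L(H^{-1}(\Omega),H_0^1(\Omega))$, $j\in\mathcal J$, $u\in\mathcal K$, with*

$$\|S_j(f+u+g)-S_j(f+u)-R_j(u)g\|_{L^2}\le CZ\|g\|_{L^2}^{1+\gamma}\quad\forall g\in L^2(\Omega),\tag{4.4}$$

$$\|R_{j_1}(u_1)-R_{j_2}(u_2)\|_{\mathcal L(L^2)}\le CZ\big(\operatorname{dist}(j_1,j_2)+\|u_1-u_2\|_{H^{-1}}\big)^\gamma.\tag{4.5}$$

*Proof.* Let $\kappa=2+2/\theta$ and

$$\mathcal K_0:=\Big\{\sum_is_ie_i:|s_i|\le i^{-\kappa}\Big\},\qquad\mathcal K_1:=\mathcal K+\mathcal K_0,\qquad\mathcal K_2:=2\mathcal K_1.$$

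Truncating the series and rounding its coefficients gives an $\varepsilon$-net of $\mathcal K_0$ whose cardinality has logarithm at most $C\varepsilon^{-1/(\kappa-1)}\log(2/\varepsilon)$. Since $1/(\kappa-1)<\theta/2$, all three sets are small in $L^2$. They are also convex, symmetric, and bounded in $L^\infty$.

*Step 1: a uniform bound on second differences.* Let $M_t$ be the supremum of $|Y_t|$, with $f$ replaced by $f+u$, over all $j\in\mathcal J$ and $u,g,g'\in\mathcal K_2$. It is measurable because the parameter set is separable and $Y_t$ depends continuously on the parameters.

Changing each parameter by at most $t^2$ changes $Y_t$ by at most $Ct$. Up to this error, $M_t$ is therefore a maximum of $P\le\exp(Ct^{-\theta})$ variables covered by Proposition 4.1. With $q'=q+\log P$, we obtain

$$\|M_t\|_{(q)}\le Ct+CP^{1/q'}\sqrt{q'}\,t^\theta\le C\sqrt q\,t^{\theta/2}.$$

Hence $Z:=1+\sum_{\nu\ge0}2^{\nu\theta/4}M_{2^{-\nu}}$ has the asserted moments. From now on, fix a realization with $Z<\infty$ and an integrand $j\in\mathcal J$.

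*Step 2: existence and linearity of the derivative.* For $u,g,g'\in\mathcal K_2$, put

$$\delta_t(u;g,g'):=t^{-1}\langle g',S_j(f+u+tg)-S_j(f+u)\rangle.$$

We have $|\delta_{2t}-\delta_t|\le M_t/2$. Along $t=2^{-\nu}$, the functions $\delta_t$ thus converge uniformly to a limit $B$, with $|\delta_t-B|\le CZt^{\theta/4}$. Each $\delta_t$ is Lipschitz in $u$ with constant $C/t$. Optimizing over dyadic $t$ gives

$$|B(u;g,g')-B(u';g,g')|\le CZ\|u-u'\|_{L^2}^{\gamma_1},\qquad\gamma_1:=\frac\theta{4+\theta}.\tag{4.6}$$

Suppose that $s>0$ and $u,u+sg\in\mathcal K_2$. Integrating $\delta_t$ along the segment and letting $t\to0$ yields

$$\langle g',S_j(f+u+sg)-S_j(f+u)\rangle=\int_0^sB(u+s'g;g,g')\,ds'.\tag{4.7}$$

For $u\in\mathcal K_1$, it follows from (4.6) and (4.7) that $B(u;g,g')$ is the one-sided derivative of $\langle g',S_j\rangle$ at $f+u$ in the direction $g$.

Now let $g_1,g_2\in\mathcal K_1$ and $s\le1/2$. Apply (4.7) to the two segments joining $u$, $u+sg_1$, and $u+sg_1+sg_2$. Dividing by $s$ and letting $s\to0$ shows that the derivative is additive in the direction. It therefore defines a bilinear form on $\operatorname{span}\mathcal K_1$, which is bounded by $C\|g\|_{H^{-1}}\|g'\|_{H^{-1}}$ by Lemma 2.3 a). This span is dense in $H^{-1}(\Omega)$. Hence

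$$B(u;g,g')=\langle g',R_j(u)g\rangle,\qquad\|R_j(u)\|_{\mathcal L(H^{-1},H_0^1)}\le C,\qquad u\in\mathcal K_1.$$

*Step 3: Hölder continuity.* Let $u,u'\in\mathcal K_1$. Apply (4.6) with $g=i^{-\kappa}e_i$ and $g'=k^{-\kappa}e_k$ for $i,k\le n$, and use (2.3) for the remaining modes. This gives

$$\|R_j(u)-R_j(u')\|_{\mathcal L(L^2)}\le CZn^{2\kappa+1}\|u-u'\|_{L^2}^{\gamma_1}+Cn^{-1/d}.$$

Optimizing over $n$, we obtain

$$\|R_j(u)-R_j(u')\|_{\mathcal L(L^2)}\le CZ\|u-u'\|_{L^2}^{\gamma_0},\qquad\gamma_0:=\frac{\gamma_1}{1+d(2\kappa+1)}.\tag{4.8}$$

*Step 4: arbitrary directions.* Let $u\in\mathcal K$ and $0<\varepsilon:=\|g\|_{L^2}\le1$. With $n=\lfloor\varepsilon^{-1/\kappa}\rfloor$, we have $\Pi_ng\in\mathcal K_0$. By (4.7) and (4.8), the left-hand side of (4.4) with $\Pi_ng$ in place of $g$ is at most $CZ\varepsilon^{1+\gamma_0}$. Replacing $\Pi_ng$ by $g$ adds at most

$$C\|g-\Pi_ng\|_{H^{-1}}\le C\varepsilon^{1+1/(\kappa d)}\le C\varepsilon^{1+\gamma_0}.$$

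For $\|g\|_{L^2}>1$, the left-hand side is at most $C\|g\|_{L^2}$. So (4.4) holds for every exponent in $(0,\gamma_0]$.

Finally, let $\eta$ be the bracket on the right of (4.5). Subtracting the expansions at $(j_1,u_1)$ and $(j_2,u_2)$ gives

$$\varepsilon\|R_{j_1}(u_1)-R_{j_2}(u_2)\|_{\mathcal L(L^2)}\le CZ\varepsilon^{1+\gamma_0}+C\eta\qquad\forall\varepsilon>0.$$

Optimizing over $\varepsilon$ proves (4.5) with $\gamma:=\gamma_0/(1+\gamma_0)$. ∎

We can now specify the admissible control spaces.

**Assumption 4.3 (Control Space).** *$U$ is a Banach space of bounded Borel functions on $\Omega$ whose unit ball is small in the supremum norm. We write $U_+:=\{c\in U:c\ge0\}$.*

Every finite-dimensional space of bounded Borel functions qualifies. So does $H^k(\Omega)$ for $k\ge4dN$. Indeed, for $k>d/2$, its unit ball has $\varepsilon$-nets in the supremum norm with at most $\exp(C\varepsilon^{-d/k})$ elements, by [3] and extension to a cube.

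For $0<\varepsilon\le1$, let

$$j^\varepsilon(x,y):=\min_{y'\in\mathbb R}\Big(j(x,y')+\frac{|y-y'|^2}{2\varepsilon}\Big)$$

be the Moreau–Yosida envelope, and let $S^\varepsilon$ be the corresponding solution map of (P). We set $j^0:=j$ and $S^0:=S$.

**Theorem 4.4.** *Let Assumptions 2.1, 2.6, and 4.3 hold, so that in particular $d\ge3$. Let $f_0\in L^p(\Omega)$ with $p>d/2$, and let $\gamma=\gamma(d,b)$ be as in Proposition 4.2. Then $f:=f_0+\xi$ almost surely has the following properties.*

*For every $(c,u)\in U_+\times U$ there is a capacitary measure $\mu(c,u)$ such that $R(c,u):=R_{\mu(c,u)}$ satisfies a)–d) below. In b)–d), $\rho>0$ is arbitrary, all coefficients and controls have $U$-norm at most $\rho$, and $C$ depends only on the fixed data, $\rho$, and the realization of $\xi$.*

a) *If $t_n\searrow0$ and $g_n\to g$ in $H^{-1}(\Omega)$, then*

$$\frac{S(c,f+u+t_ng_n)-S(c,f+u)}{t_n}\rightharpoonup R(c,u)g\quad\text{in }H_0^1(\Omega).$$

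b) *For all $g\in L^2(\Omega)\cap L^p(\Omega)$ with $\|g\|_{L^p}\le\rho$,*

$$\|S(c,f+u+g)-S(c,f+u)-R(c,u)g\|_{L^2}\le C\|g\|_{L^2}^{1+\gamma}.$$

c) *The derivative is Hölder continuous:*

$$\|R(c_1,u_1)-R(c_2,u_2)\|_{\mathcal L(L^2)}\le C\big(\sup|c_1-c_2|+\|u_1-u_2\|_{H^{-1}}\big)^\gamma.$$

d) *Statements a)–c) also hold for all maps $S^\varepsilon$, $0<\varepsilon\le1$, with constants independent of $\varepsilon$. Their derivatives satisfy*

$$\|R^\varepsilon(c,u)-R(c,u)\|_{\mathcal L(L^2)}\le C\varepsilon^{\gamma/2}.$$

*Proof.* Fix $M\in\mathbb N$. By convexity and Assumption 2.1 d), the functions $j(x,\cdot)$ have a common Lipschitz constant $L$ on $[-M,M]$. Let $P_M$ be the projection onto this interval, and put

$$\tilde j(x,y):=j(x,P_My)+L|y-P_My|.$$

Then $0\le\tilde j\in\mathcal L_L$. The minimizer in the definition of the envelope lies between $0$ and $y$, so $\tilde j^\varepsilon=j^\varepsilon$ for $|y|\le M$. Moreover, $\tilde j^\varepsilon\in\mathcal L_L$ and $|\tilde j^\varepsilon-\tilde j^{\varepsilon'}|\le L^2|\varepsilon-\varepsilon'|/2$.

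Let $\mathcal K$ be the ball of radius $M$ in $U$, and let

$$\mathcal J:=\big\{c\,(\tilde j^\varepsilon)_\tau:\ c\in\mathcal K\cap U_+,\ 0\le\varepsilon\le1,\ 0\le\tau\le1/2\big\}.$$

These integrands have a common Lipschitz constant. By Lemma 2.3 c), the distance between two of them is at most

$$C\big(\sup|c-c'|+|\varepsilon-\varepsilon'|^{1/2}+|\tau-\tau'|^{1/2}\big).\tag{4.9}$$

Hence $\mathcal J$ is small. Outside a single null event, $\xi$ is bounded and the conclusions of Proposition 4.2 hold for all $M\in\mathbb N$.

Fix such a realization and a number $\rho$. Choose $M\ge\rho$ so large that $A^{-1}|f+u+g|\le M$ whenever $\|u\|_U\le\rho$ and $\|g\|_{L^p}\le\rho$. By Lemma 2.3 b), both $S^\varepsilon(c,f+u+g)$ and $S_{c\tilde j^\varepsilon}(f+u+g)$ take values in $[-M,M]$, where the two integrands agree. Testing each VI with the other solution shows that these solutions coincide.

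Therefore (4.4), (4.5) and (4.9) give all estimates in b)–d), with $R^\varepsilon(c,u):=R_{c\tilde j^\varepsilon}(u)$ and $R:=R^0$. These operators are derivatives, so they do not depend on the choice of a sufficiently large $M$.

For $g_n=g\in L^\infty(\Omega)$, the quotients in a) converge in $L^2$ by b) and are bounded in $H_0^1$. They thus converge weakly in $H_0^1$. Density and Lemma 2.3 a) give a) in general. The same argument applies to $S^\varepsilon$.

It remains to identify $R(c,u)$. For $\tau>0$, Lemma 3.1 b) gives

$$R_{c\tilde j_\tau}(u)=R_{\mu_\tau},\qquad\mu_\tau:=c\,\tilde j_\tau''(w_\tau)\,m,\qquad w_\tau:=S_{c\tilde j_\tau}(f+u).\tag{4.10}$$

By (4.5) and (4.9), $R_{\mu_\tau}\to R(c,u)$ in $\mathcal L(L^2)$ as $\tau\to0$. Theorem 2.5 now shows that $R(c,u)=R_\mu$ for a capacitary measure $\mu$. ∎

The map considered in [7] is also differentiated with respect to $c$. This requires no further probabilistic argument.

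**Corollary 4.5.** *In Theorem 4.4, let $m$ be the Lebesgue measure and $U=H^k(\Omega)$ with $k\ge4dN$. Then, almost surely, the map*

$$\{c\in U:\inf c>0\}\times U\ni(c,u)\mapsto w=S(c,f+u)\in L^2(\Omega)$$

*is Fréchet differentiable. Its derivative is locally $\gamma$-Hölder continuous and is given by*

$$(h,g)\mapsto R(c,u)(g-h\lambda),\qquad\lambda:=(f+u-Aw)/c.$$

*Proof.* Locally, we may replace $j$ by $\tilde j$. The VI is then equivalent to $Aw+c\lambda=f+u$ with $\lambda(x)\in\partial\tilde j(x,w(x))$ a.e. In particular, $|\lambda|\le L$. Multiplication by $C^1(\overline\Omega)$-functions is bounded on $H^{-1}(\Omega)$. By Lemma 2.3, the map $(c,u)\mapsto\lambda$ is therefore locally Lipschitz into $H^{-1}(\Omega)$.

If $(w_1,\lambda_1)$ belongs to $(c+h,u+g)$, then $w_1=S(c,f+u+g-h\lambda_1)$. Theorem 4.4 b) yields

$$\|w_1-w-R(c,u)(g-h\lambda)\|_{L^2}\le C(\|g\|_U+\|h\|_U)^{1+\gamma}+C\|h\|_U\|\lambda_1-\lambda\|_{H^{-1}}.$$

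This proves differentiability. Hölder continuity follows from Theorem 4.4 c) and the two properties of $\lambda$ noted above. ∎

Next, let $U$ be a Hilbert space and consider the optimal control problem

$$\min_{u\in U_{\rm ad}}\ \tfrac12\|S(c,f+u)-w_d\|_{L^2}^2+\tfrac\nu2\|u\|_U^2.\tag{4.11}$$

**Corollary 4.6.** *Under the assumptions of Theorem 4.4, the following holds almost surely, simultaneously for all $c\in U_+$, $w_d\in L^2(\Omega)$, $\nu\ge0$, and closed convex sets $U_{\rm ad}\subset U$. The objective in (4.11) is continuously differentiable, and every local minimizer satisfies*

$$\nu(u,v-u)_U+(z,v-u)_{L^2}\ge0\quad\forall v\in U_{\rm ad},\qquad z=R(c,u)\big(S(c,f+u)-w_d\big).\tag{4.12}$$

*If $\varepsilon_n\to0$, if $u_n\in U_{\rm ad}$ satisfies (4.12) with $S^{\varepsilon_n}$ and $R^{\varepsilon_n}$, and if $u_n\rightharpoonup u$ in $U$, then $u$ satisfies (4.12).*

*Proof.* The first claims follow from the chain rule and the symmetry of $R(c,u)$. For the last, note that $U$ embeds compactly into $L^2(\Omega)$. By Lemma 2.3, applied to the truncated integrands, the states converge in $L^2$. By Theorem 4.4 c) and d), so do the adjoint states. Weak lower semicontinuity of $\|\cdot\|_U^2$ allows the passage to the limit. ∎

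## 5. Counterexamples in Low Dimensions

In this section $A=-\Delta$, $c\equiv1$, and the controls are constants. We write $w_s:=S(1,f+s)$. The examples apply to every load with $\|f\|_{L^\infty}\le1$. The field $\xi$ lies in this ball with positive probability, as one sees by requiring $|\xi_i|\le\delta i^{1/4}$ for all $i$ with a small $\delta>0$.

**Proposition 5.1.** *Let $\Omega$ be the unit ball in $\mathbb R^d$, $d\geq1$, let $m$ be the Lebesgue measure, and let $j(y)=(2d+3)(y-1)^+$. If $\|f\|_{L^\infty}\le1$, then the function $s\mapsto\int_\Omega w_s\,dx$*

a) *has a point of non-differentiability if $d=1$;*

b) *is not of class $C^{1,\gamma}_{\rm loc}$ for any $\gamma>0$ if $d=2$;*

c) *is not of class $C^{1,\gamma}_{\rm loc}$ for any $\gamma>1/2$ if $d=3$.*

*Proof.* Put $M=2d+3$, $\zeta=A^{-1}1=(1-|x|^2)/(2d)$, and $v_s=A^{-1}(f+s)$. Then $(s-1)\zeta\le v_s\le(s+1)\zeta$. Let $s_0\le2d+1$ be the largest $s$ with $v_s\le1$, and choose $x_0$ with $v_{s_0}(x_0)=1$. For $s\le s_0$, we have $w_s=v_s$.

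Let $s=s_0+t$ with $0<t\le1$. Since $f+s\le M$, testing with $\min(w_s,1)$ gives $w_s\le1$. Further, $v_s-w_s=A^{-1}\lambda$, where $0\le\lambda\le M$ and $\lambda=0$ a.e. on $\{w_s<1\}$. At $x_0$ and on $\{w_s=1\}$ we have $1\le v_s\le M\zeta$. With $Q=\int_\Omega\lambda\,dx$, it follows that

$$\int_\Omega(v_s-w_s)\,dx=\int_\Omega\lambda\zeta\,dx\ge\frac QM,\qquad(A^{-1}\lambda)(x_0)\ge\frac tM.$$

Split the Green integral at distance $Q^{1/d}$ from $x_0$. For $d=1,2,3$, this bounds $(A^{-1}\lambda)(x_0)$ by $CQ$, $CQ\log(e+1/Q)$, and $CQ^{2/3}$, respectively. Thus $\int_\Omega(v_s-w_s)\,dx$ is at least a positive multiple of $t$, $t/\log(e+1/t)$, and $t^{3/2}$, respectively. It vanishes for $t\le0$, and $v_s$ is affine in $s$. The claims follow. ∎

In the plane, even continuity of the derivative can fail. A circle of radius $\rho$ has capacity of order $1/\log(1/\rho)$, and this decay is slow enough for the effects of infinitely many small circles to accumulate.

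**Theorem 5.2.** *Let $\Omega=(-2,2)^2$. There are $m$ and $j$ satisfying Assumption 2.1 c), d) such that, for every $f$ with $\|f\|_{L^\infty}\le1$, the map $(0,1)\ni s\mapsto w_s\in L^2(\Omega)$ is not continuously differentiable.*

*Proof.* For $n=2^\nu+l$ with $0\le l<2^\nu$, define

$$x_n=(l2^{-\nu},2^{-\nu}),\quad r_n=2^{-\nu-2},\quad t_n=n^{-5n},\quad\rho_n=r_nt_n^2,\quad\ell_n=\frac1{2\pi}\log\frac{r_n}{\rho_n}=\frac5\pi\,n\log n.$$

The discs $B_n:=B(x_n,r_n)$ have disjoint closures, and $r_n\ge1/(4n)$. Let $m_n$ be the normalized arc length on $\Gamma_n:=\partial B(x_n,\rho_n)$, and put

$$m:=\sum_{n\ge n_0}\frac{m_n}{n^2\ell_n}.$$

The integer $n_0$ will be chosen large. All constants below are independent of $n_0$ and $f$.

We have $A^{-1}m_n\le C\ell_n$. Splitting $v$ into its mean on $\Gamma_n$ and the remainder gives $\|v\|_{L^2(m_n)}^2\le C\ell_n\|v\|_{H^1}^2$. Hence Assumption 2.1 c) holds. For $x\in\Gamma_n$, let $j(x,\cdot)$ be the piecewise affine interpolant of $y^2/2$ on the grid $t_n\mathbb Z$. Elsewhere set $j=0$. Then d) holds, and on $\Gamma_n$,

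$$\partial j(x,kt_n)=\big[(k-\tfrac12)t_n,(k+\tfrac12)t_n\big],\qquad k\in\mathbb Z.$$

*Step 1: a criterion for sticking.* For $s\in[0,1]$, let $H$ solve $-\Delta H=f+s$ in $B_n$ with $H=w_s$ on $\partial B_n$. Set $W_n(s):=H(x_n)$. By Lemma 2.3 b) and the maximum principle,

$$\tfrac14r_n^2(s'-s)\le W_n(s')-W_n(s)\le C(s'-s)\qquad\text{for }s<s'.\tag{5.1}$$

We claim that, for large $n$ and every $k\in\mathbb Z$,

$$\big|W_n(s)-(1+n^{-2})kt_n\big|\le\frac{t_n}{4n^2}\quad\Longrightarrow\quad w_s=kt_n\ \text{ on }\Gamma_n.\tag{5.2}$$

Let $G_n$ be the Dirichlet Green operator of $B_n$. The map $\phi\mapsto G_n(\phi m_n)|_{\Gamma_n}$ multiplies constants by $\ell_n$ and the Fourier mode of order $i\ne0$ by $(1-t_n^{4|i|})/(4\pi|i|)$.

By interior estimates on the rescaled disc, the restriction of $H-W_n(s)$ to $\Gamma_n$ has $C^{1,3/4}$-norm at most $Ct_n^2$ as a function of the angle. By Bernstein's theorem, the Fourier coefficients of its derivative are absolutely summable, with sum at most $Ct_n^2$. Thus the equation $G_n(\phi m_n)=H-kt_n$ on $\Gamma_n$ has a continuous solution with

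$$\Big|\phi-\frac{W_n(s)-kt_n}{\ell_n}\Big|\le Ct_n^2.$$

Under the hypothesis of (5.2), it follows for large $n$ that

$$|n^2\ell_n\phi-kt_n|\le\frac{t_n}4+Cn^2\ell_nt_n^2\le\frac{t_n}2.$$

Hence $n^2\ell_n\phi\in\partial j(x,kt_n)$ on $\Gamma_n$. The function $H-G_n(\phi m_n)$ therefore solves the VI in $B_n$ with boundary values $w_s$. By uniqueness it equals $w_s$, which proves (5.2).

*Step 2: sticking on all but finitely many circles.* By (5.1), the image under $W_n$ of an interval of length $192n^2t_n$ has length at least $3t_n$. It thus contains one of the windows in (5.2). The preimage of this window is a closed interval of length at least $t_n/(Cn^2)$, on which $w_s|_{\Gamma_n}$ does not depend on $s$.

Since $t_{n+1}\le(n+1)^{-5}t_n$, this length exceeds $192(n+1)^2t_{n+1}$ for large $n$. The construction can therefore be iterated. Every open subinterval of $(0,1)$ contains nested, non-degenerate closed intervals $I_n$, $n\ge n_1$, such that $w_s|_{\Gamma_n}$ is constant for $s\in I_n$. Let $s_*$ be a point of their intersection. The points obtained in this way are dense in $(0,1)$.

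*Step 3: the contradiction.* Suppose that $s\mapsto w_s$ is $C^1$ into $L^2(\Omega)$, with derivative $z(s)$. By Lemma 2.3 a), the difference quotients converge weakly in $H_0^1(\Omega)$, and $z(\cdot)$ is weakly continuous there. In particular, $z:=z(s_*)$ vanishes on $\Gamma_n$ for all $n\ge n_1$. Comparing circular means, we find that its mean $\bar z_n$ over $B_n$ satisfies

$$\bar z_n^2\le C\ell_n\int_{B_n}|\nabla z|^2dx.$$

Put $\Lambda_\nu(z):=2^{-\nu}\sum_{2^\nu\le n<2^{\nu+1}}\bar z_n$. Since $\ell_n\le C\nu2^\nu$ in this sum and the discs are disjoint,

$$\sum_{\nu\geq1}\frac{\Lambda_\nu(z)^2}\nu<\infty.$$

The functionals $\Lambda_\nu$ are uniformly bounded on $H_0^1(\Omega)$ by the trace inequality on horizontal lines. They converge to $\Lambda(v):=\int_0^1v(x_1,0)\,dx_1$ for smooth $v$, and hence for all $v\in H_0^1(\Omega)$. As $\sum1/\nu=\infty$, we conclude that $\Lambda(z(s_*))=0$.

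By density and continuity, $\Lambda(z(s))=0$ for all $s$, so $\Lambda(w_1-w_0)=0$. On the other hand, testing the VI with $v_s=A^{-1}(f+s)$ gives

$$\|w_s-v_s\|_{H^1}^2\le\int_\Omega j(x,v_s)\,dm\le C/n_0.$$

Hence $\Lambda(w_1-w_0)\ge\Lambda(A^{-1}1)-Cn_0^{-1/2}>0$ for large $n_0$. This is a contradiction. ∎

## 6. Conclusions and Comparison with Known Results

Theorem 4.4 treats the general convex nonlinearity that was left open in [7], and it needs no hypothesis on the solution. The derivative is linear, and the difference quotients converge to it at an algebraic rate that is uniform on bounded sets of controls. By (4.10), the potential $\mu(c,u)$ is the limit of the measures $c\,\tilde j_\tau''(w_\tau)m$ in the sense of their solution operators. This gives a meaning to the pullback discussed in [7, Section 5] for arbitrary $j$, including at critical points and plateaus of $w$.

Capacitary measures appear as generalized derivatives for the obstacle problem in [19], and as subsequential limits of derivatives of penalized obstacle problems in [1]. In our setting the whole family of regularized derivatives converges, and the limit is the actual derivative. For this reason, the limits of regularized stationary points in Corollary 4.6 satisfy the full first-order condition of the original problem. Generic regularity theorems such as [13] are different in nature. They describe the free boundary of the obstacle problem for almost every member of a monotone family. We obtain no information on the free boundary, but the conclusion holds at every parameter.

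Our theorem does not contain that of [7]. The latter applies at an individually specified load, allows $d=2$ and non-symmetric forms, gives strong convergence in $H_0^1(\Omega)$, and describes the derivative explicitly. We use the symmetry of $a$ in an essential way in Lemma 3.2, and in $H_0^1(\Omega)$ we prove only weak convergence of the difference quotients. Our sufficient order $k$ is large, and our exponent $\gamma$ is small.

Some restrictions are necessary. Section 5 shows that the condition $d\ge3$ cannot be dropped, and that $\gamma$ cannot exceed $1/2$ when $d=3$. Nor can the perturbation be omitted. For $j(y)=|y|$, $m=dx$ and $c=f_0=1$, one has $S(1,f_0+s)=s^+A^{-1}1$ for $s\ge-2$, which has a kink at $s=0$. The same example shows that the control space cannot be arbitrary: if it contains both $\xi$ and the constants, then the control $-\xi$ restores this kink.

## References

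[1] Alphonse, A., and Wachsmuth, G.: *Subdifferentials and penalty approximations of the obstacle problem*, arXiv:2412.13029 (2024)

[2] Bach, F.: *Self-concordant analysis for logistic regression*, Electron. J. Stat., 4, 384–414 (2010)

[3] Birman, M.Š., and Solomjak, M.Z.: *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Math. USSR-Sb., 2, 295–317 (1967)

[4] Catellier, R., and Gubinelli, M.: *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126, 2323–2366 (2016)

[5] Chatterjee, S.: *Stein's method for concentration inequalities*, Probab. Theory Related Fields, 138, 305–321 (2007)

[6] Christof, C.: *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*, Dissertation, TU Dortmund (2018)

[7] Christof, C., and Meyer, C.: *Sensitivity analysis for a class of $H_0^1$-elliptic variational inequalities of the second kind*, Preprint SPP1962-012 (2017)

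[8] Christof, C., and Wachsmuth, G.: *On the non-polyhedricity of sets with upper and lower bounds in dual spaces*, arXiv:1711.02588 (2017)

[9] Christof, C., and Wachsmuth, G.: *Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators*, arXiv:1711.02720 (2017)

[10] Dal Maso, G., and Garroni, A.: *New results on the asymptotic behavior of Dirichlet problems in perforated domains*, Math. Models Methods Appl. Sci., 4, 373–407 (1994)

[11] Davie, A.M.: *Uniqueness of solutions of stochastic differential equations*, Int. Math. Res. Not., Art. ID rnm124 (2007)

[12] De los Reyes, J.C., and Meyer, C.: *Strong stationarity conditions for a class of optimization problems governed by variational inequalities of the second kind*, J. Optim. Theory Appl., 168, 375–409 (2016)

[13] Figalli, A., Ros-Oton, X., and Serra, J.: *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. IHÉS, 132, 181–292 (2020)

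[14] Galeati, L., and Gubinelli, M.: *Noiseless regularisation by noise*, Rev. Mat. Iberoam., 38, 433–502 (2022)

[15] Hintermüller, M., and Surowiec, T.M.: *On the directional differentiability of the solution mapping for a class of variational inequalities of the second kind*, Set-Valued Var. Anal., 26, 631–642 (2018)

[16] Kinderlehrer, D., and Stampacchia, G.: *An Introduction to Variational Inequalities and Their Applications*, SIAM, Philadelphia (2000)

[17] Mignot, F.: *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal., 22, 130–185 (1976)

[18] Phelps, R.R.: *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77, 523–531 (1978)

[19] Rauls, A.-T., and Wachsmuth, G.: *Generalized derivatives for the solution operator of the obstacle problem*, arXiv:1806.05052 (2018)
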